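# A SHORT CONVERGENCE PROOF FOR ADAPTIVE VARIABLE METRIC ALGORITHMS IN NONSMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Uryas'ev proved convergence theorems for two adaptive variable metric algorithms applied to nonsmooth convex functions that attain their minimum. One algorithm uses fixed steps. The other uses an exact line search and requires strict convexity on the initial level set. This paper derives both theorems, under slightly weaker assumptions, from one elementary inequality. No estimate of the matrices is needed.

## 1. INTRODUCTION

The algorithms of the paper [1] (see also [2]) search along a direction $-Hg$, where $g$ is a subgradient, and correct the matrix $H$ by subgradient steps of its own. For smooth functions, similar corrections are now studied under the name of hypergradient descent (see, for example, [3]).

The main results of [1] are its two theorems on nonsmooth functions, Theorems 2 and 3. The harder one is Theorem 3, on the line search algorithm. Its proof bounds all the matrices by a trace estimate and quotes a lemma on line searches. It then passes to an $\varepsilon$-subdifferential and uses the shortest vector of that set to show that the matrices grow, contradicting the bound.

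Both results are proved below, as Theorems 1 and 2, from the subgradient inequality, continuity and compactness. The simplification comes from following the single point $x-Hg$, even when the algorithm never visits it. We need neither bounded solution sets in the first theorem nor square summable steps in the second. The theorems of [1] on smooth functions are not discussed.

The tools are old. Lemma 1 is Shor's distance argument [4], which also occurs in proofs of perceptron convergence [5]. Lemma 2 is the supporting hyperplane estimate used by Nesterov [6] and Grimmer [7]. For fixed steps the inner loop is the ordinary subgradient method, and our proof is a short arrangement of the classical quasi-Fejér argument [8], [9]. Our contribution is to make the same two lemmas prove the line search theorem. A related idea, using the optimality condition of a line search to preserve a subgradient estimate, appears in Drori and Taylor [10]. We know of no proof of the line search theorem other than Uryas'ev's. Our comparison is with [1], as the full text of [2] was not available to us.

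## 2. ESSENCE OF THE PROOF

Throughout, $f:R^n\to R$ is convex, and hence continuous. As in [1], $f^*$ is its minimum value, so the set $X^*$ of minimum points is assumed nonempty. For a subgradient $g_i^s$ put $\xi_i^s=g_i^s/\|g_i^s\|$, with $\xi_i^s=0$ if $g_i^s=0$. Both algorithms follow one scheme.

**STEP I** Choose $x^0$ and $g^0\in\partial f(x^0)$. Put $s=0$ and $H_0^0=I$.

**STEP II** (inner loop) For $i=0,1,\dots$ compute

$$x_i^s=x^s-\rho_{si}H_i^sg^s,\qquad g_i^s\in\partial f(x_i^s),\qquad H_{i+1}^s=H_i^s+\lambda_{si}\,\xi_i^s(g^s)^T, \tag{1}$$

until $x_i^s$ passes an exit test.

**STEP III** Put $x^{s+1}=x_i^s$, $g^{s+1}=g_i^s$ and $H_0^{s+1}=H_{i+1}^s$. Increase $s$ by one and repeat Step II.

The proofs allow arbitrary starting matrices $H_0^s$, and the exit tests below may be strict or nonstrict.

When $s$ is fixed we write $x_i,\xi_i,H_i$ for $x_i^s,\xi_i^s,H_i^s$. Given a constant $c>0$, define

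$$p_i=x^s-cH_ig^s,\qquad t_i=c\lambda_{si}\|g^s\|^2 .$$

Applying the matrix update in (1) to $g^s$ gives $p_{i+1}=p_i-t_i\xi_i$. Since $\|\xi_i\|\le1$, for every $z\in R^n$ we have

$$\|p_{i+1}-z\|^2\le\|p_i-z\|^2-2t_i\langle\xi_i,p_i-z\rangle+t_i^2. \tag{2}$$

This inequality is all that we use about the matrix update. With fixed steps, $p_i$ can be taken to be the trial point $x_i$. With a line search the two points may be far apart, but $\langle\xi_i,x_i-p_i\rangle$ has a small upper bound, and this is enough.

## 3. CONVERGENCE FOR NONSMOOTH FUNCTIONS

Let $\varepsilon>0$ and positive numbers $\rho_s$ be given.

**ALGORITHM 1** In the scheme above:

1. take $\rho_{si}=\rho_s$;
2. take any $g_i^s\in\partial f(x_i^s)$, and stop if $g_i^s=0$;
3. leave the inner loop when $f(x_i^s)\le f(x^s)-\varepsilon$.

**THEOREM 1** ([1, Theorem 2]) *Let $f$ be convex with $X^*\ne\emptyset$. For every $s$, let the positive numbers $\lambda_{si}$ satisfy*

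$$\sum_i\lambda_{si}=\infty,\qquad\sum_i\lambda_{si}^2<\infty .$$

*Unless Algorithm 1 stops at a minimum point, there is $\bar s$ such that $f(x^{\bar s})\le f^*+\varepsilon$ and $x_i^{\bar s}$ converges to a point of $X^*$ as $i\to\infty$. In particular, $\operatorname{dist}(x_i^{\bar s},X^*)\to0$ and $f(x_i^{\bar s})\to f^*$.*

**PROOF** We begin with two lemmas that hold for any algorithm of the form (1).

**LEMMA 1** *Suppose that the inner loop number $s$ is infinite, $g^s\neq0$, and the positive numbers $\lambda_{si}$ tend to zero and have infinite sum. Then for every $z\in R^n$*

$$\liminf_{i\to\infty}\,\langle\xi_i,p_i-z\rangle\le0 .$$

**PROOF** Otherwise there is $\delta>0$ with $\langle\xi_i,p_i-z\rangle\ge\delta\ge t_i$ for all large $i$. By (2), each such step lowers $\|p_i-z\|^2$ by at least $\delta t_i$. This is impossible because $\sum t_i=\infty$. □

**LEMMA 2** *Let $x^*\in X^*$ and $a_i=\langle\xi_i,x_i-x^*\rangle$. Then $a_i\ge0$ and $f(x_i)\le f(x^*+a_i\xi_i)$.*

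**PROOF** The subgradient inequality gives $\langle g_i^s,x_i-x^*\rangle\ge f(x_i)-f^*\ge0$. It also gives the second claim, because $\langle g_i^s,\,x^*+a_i\xi_i-x_i\rangle=0$. □

Suppose that Algorithm 1 does not stop. Each execution of Step III lowers $f$ by at least $\varepsilon$, so some inner loop $s=\bar s$ is infinite. If $g^s=0$, then $x_i=x^s\in X^*$ and we are done. Otherwise take $c=\rho_s$, so that $p_i=x_i$. By (2) and Lemma 2, for every $z\in X^*$ the sequence

$$V_i(z)=\|x_i-z\|^2+\sum_{k\ge i}t_k^2$$

is nonincreasing. In particular, the points $x_i$ are bounded.

Fix $x^*\in X^*$. By Lemma 1 there is a subsequence along which $a_i\to0$ and $x_i$ tends to some point $\bar x$. Lemma 2 gives $f(\bar x)\le f(x^*)$, so $\bar x\in X^*$. The monotone sequence $V_i(\bar x)$ tends to zero along this subsequence, and therefore tends to zero. Thus $x_i\to\bar x$. Since the exit test always fails, $f(x^s)-\varepsilon\le f(x_i)\to f^*$. □

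We turn to the algorithm with a line search. Let $\nu>0$ and positive numbers $\lambda_0,\lambda_1,\dots$ be given.

**ALGORITHM 2** In the scheme above:

1. take $\rho_{si}$ minimizing $f(x^s-\rho H_i^sg^s)$ over $\rho\ge0$;
2. take any $g_i^s\in\partial f(x_i^s)$ with $\langle g_i^s,H_i^sg^s\rangle\le0$;
3. take $\lambda_{si}=\lambda_j$, where $j$ is the total number of earlier matrix updates;
4. leave the inner loop when $\|x_i^s-x^s\|\ge\nu$.

We admit $\rho=0$ because the search direction need not be a descent direction. The optimality condition of the line search supplies a subgradient as in point 2. Put $T=\{x:f(x)\le f(x^0)\}$ and let $L$ be a Lipschitz constant of $f$ on $T$. By point 1, all $x^s$ and $x_i^s$ lie in $T$.

**THEOREM 2** ([1, Theorem 3]) *Let $f$ be convex with $X^*\neq\emptyset$, and strictly convex on $T$. Let $\lambda_j\to0$ and $\sum_j\lambda_j=\infty$. Then for Algorithm 2 there is $\bar s$ such that*

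$$f(x^{\bar s})-f^*\le2\nu L .$$

**PROOF** By strict convexity, $X^*$ is a single point $x^*$. Hence $f-f^*$ has a positive minimum $m$ on the unit sphere about $x^*$, and convexity gives $f(x)-f^*\ge m\|x-x^*\|$ outside that sphere. So $T$ is compact, and every line search has a solution.

The function $f(x)+f(y)-2f\big(\frac{x+y}2\big)$ is continuous and positive on the compact set $\{(x,y)\in T\times T:\|x-y\|\ge\nu\}$. It is therefore at least some $\varepsilon>0$ there. The midpoint of $x^s$ and $x^{s+1}$ lies on the ray over which $x^{s+1}$ minimizes $f$, so

$$\varepsilon\le f(x^s)+f(x^{s+1})-2f\Big(\frac{x^s+x^{s+1}}2\Big)\le f(x^s)-f(x^{s+1}).$$

Since $f\ge f^*$, some inner loop $s=\bar s$ is infinite. We may assume $g^s\ne0$, for otherwise $x^s=x^*$.

In this loop $\|x_i-x^s\|\le\nu$, and the numbers $\lambda_{si}$ form a tail of $\{\lambda_j\}$. Take $c=1$. By point 2,

$$\langle\xi_i,x_i-p_i\rangle=\langle\xi_i,x_i-x^s\rangle+\langle\xi_i,H_ig^s\rangle\le\nu .$$

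Thus $a_i=\langle\xi_i,x_i-x^*\rangle\le\nu+\langle\xi_i,p_i-x^*\rangle$, and Lemma 1 gives

$$\liminf_{i\to\infty}a_i\le\nu. \tag{3}$$

By Lemma 2, $f(x^*)\le f(x_i)\le f(x^*+a_i\xi_i)$. So $f$ takes the value $f(x_i)$ at a point of the segment from $x^*$ to $x^*+a_i\xi_i$. That point lies in $T$, within distance $a_i$ of $x^*$. Hence $f(x_i)-f^*\le La_i$, and

$$f(x^s)-f^*\le L\|x^s-x_i\|+La_i\le L(\nu+a_i).$$

Taking the lower limit and using (3) proves the theorem. □

## 4. ALGORITHMS WITH SYMMETRIC MATRICES

Section 5 of [1] proposes the symmetric update

$$H_{i+1}=H_i+\lambda_{si}\big(\xi_i(g^s)^T+g^s\xi_i^T\big)$$

and omits its convergence proofs. Theorems 1 and 2 hold for this update under the same assumptions.

Indeed, for $g^s\ne0$ put $A=I+g^s(g^s)^T/\|g^s\|^2$ and $|w|^2=\langle w,A^{-1}w\rangle$. Now $p_{i+1}=p_i-t_iA\xi_i$ and $\langle\xi_i,A\xi_i\rangle\le2$, so

$$|p_{i+1}-z|^2\le|p_i-z|^2-2t_i\langle\xi_i,p_i-z\rangle+2t_i^2 .$$

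This replaces (2). In the proof of Lemma 1, use the norm $|\cdot|$ and the condition $\delta\ge2t_i$. In the proof of Theorem 1, take $V_i(z)=|x_i-z|^2+2\sum_{k\ge i}t_k^2$. Nothing else changes.
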